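# Near-Optimality of Laplacian Representations for Zero-Shot Control in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvectors of the state-graph Laplacian are learned from one behavior policy, without rewards, and are then reused to solve new tasks with new policies. Existing guarantees explain little of this reuse: they evaluate only the behavior policy, require a smooth reward, or hold only for vanishing deviations from the behavior policy. In this work, we prove that $k$ Laplacian features, divided by one common positive weight, determine the return of **every policy under every bounded reward** with error $\sqrt{K/\lambda_{k+1}}$, up to a logarithmic factor. Here $K$ is the per-step Kullback–Leibler divergence between the controlled and the behavior dynamics, and $\lambda_{k+1}$ is the first discarded eigenvalue. The bound yields a zero-shot control guarantee for stochastic, non-symmetric MDPs. It involves no concentrability coefficient, mixing time or number of states. Conversely, for navigation on any weighted undirected graph, every linear task representation needs dimension proportional to the number of eigenvalues below a constant multiple of the control budget. We also show that unweighted eigenvectors can fail completely, and that $\widetilde O(k)$ noisy reward queries suffice to solve a new task to constant accuracy. On gridworlds, the upper and lower bounds agree up to a logarithmic factor.

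## 1. Introduction

A reinforcement learning (RL) agent often faces many tasks in one environment. It is then natural to learn a compact state representation once and reuse it for all of them. A standard choice is the set of low-frequency eigenvectors of the Laplacian of the transition graph (Mahadevan & Maggioni, 2007), which can be learned through the Graph Drawing Objective (GDO; Wu et al., 2019). In zero-shot RL, a new reward is summarized by its $k$ regression coefficients on the features, and the agent runs a policy indexed by those coefficients. Laplacian features are among the best performers in this role (Touati et al., 2023).

Giorgi et al. (2026) pose the underlying question: how good is this representation for an arbitrary downstream task and policy, in evaluation and possibly in optimization? They bound the value approximation error for the policy that generates the graph. Two obstacles separate that result from control. A good policy may spend its time where the behavior policy almost never goes, so errors weighted by the behavior distribution say nothing about it. Moreover, a general reward is far from the span of any $k$ fixed functions.

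We address both obstacles by approximating *occupancy measures*. A policy that uses little control per step has an occupancy measure whose square root is smooth on the behavior graph. This remains true when the measure is nearly singular with respect to the behavior distribution. The difficulty is to turn smoothness of the square root into an $\ell_1$ approximation of the measure itself, with $k$ features and no dependence on the size of the graph.

**Our contribution.** Let $\mathcal R_k(\kappa)$ be the smallest worst-case regret achievable with a $k$-dimensional linear task representation, against policies whose control rate is at most $\kappa$. For every $\delta\in(0,1/2]$, we prove the Cheeger-type inequality

$$
\frac1{11}\min\Big\{1,\frac{\kappa}{72\,\lambda_{64(k+1)}}\Big\}\;\le\;\mathcal R_k(\kappa)\;\le\;24\sqrt{\frac{\kappa\log(k/\delta)}{\lambda_{k+1}}}+14\delta .
$$

1. The upper bound holds in every finite MDP with an irreducible behavior chain. It is attained by explicitly normalized Laplacian features and is stable under GDO error (Section 3).
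2. The lower bound holds for navigation on every weighted undirected graph. When the eigenvectors are delocalized, it improves to the square-root rate of the upper bound (Section 4).

We further show that the normalization is needed, give a procedure that learns a task from few reward queries, and construct one exploration policy that covers all policies within the budget (Section 5).

## 2. Preliminaries

**Notation.** Products, quotients and inequalities of functions on $\mathcal S$ are pointwise. For the distribution $\phi$ defined below, we write $\Phi=\mathrm{diag}(\phi)$, $\langle f,g\rangle=f^\top\Phi g$ and $\|f\|_1=\langle|f|,\mathbf 1\rangle$. The symbol $\|\cdot\|_\Phi$ denotes the norm of this inner product and the induced operator norm. The distance to a subspace in $\|\cdot\|_1$ is $\mathrm{dist}_1$. The letter $c$ denotes positive universal constants.

**Average Reward MDP.** Let $\langle\mathcal S,\mathcal A,\mathcal P\rangle$ be a finite reward-free MDP. A behavior policy $\pi_0$ induces a kernel $P$. We assume only that $P$ is irreducible, and denote its stationary distribution by $\phi$. A *task* is any function $r:\mathcal S\to[-1,1]$.

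Each stationary policy $\pi$ is taken together with a stationary distribution $\mu_\pi$ of its kernel $P^\pi$. If there are several, every choice is allowed. Its average reward is $\rho_r(\pi)=\sum_s\mu_\pi(s)r(s)$. We call $g_\pi=\sqrt{\mu_\pi/\phi}$ the *amplitude* of $\pi$, so that

$$
\|g_\pi\|_\Phi=1,\qquad \rho_r(\pi)=\langle g_\pi^2,r\rangle .
$$

**Control Rate.** The control rate of a policy is

$$
K(\pi)=\sum_s\mu_\pi(s)\,\mathrm{KL}\big(P^\pi(\cdot|s)\,\|\,P(\cdot|s)\big).
$$

By joint convexity of KL, it is a convex function of the state-action measure $\mu_\pi(s)\pi(a|s)$. It has two useful upper bounds.

- By data processing, $K(\pi)\le\mathbb E_{\mu_\pi}\mathrm{KL}(\pi(\cdot|s)\|\pi_0(\cdot|s))$, the usual penalty in regularized RL.
- By convexity, $K(\pi)\le\kappa_{\max}:=\max_{s,a}\mathrm{KL}(\mathcal P(\cdot|s,a)\|P(\cdot|s))$. This quantity is small when one action has a small effect relative to the noise, as in a finely discretized controlled diffusion.

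**The Graph Laplacian.** We use the Laplacian in the form given by Giorgi et al. (2026), $L=I-\frac12(P+\Phi^{-1}P^\top\Phi)$. It has $\Phi$-orthonormal eigenvectors $u_i$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_{|\mathcal S|}\le 2$. Its quadratic form is

$$
\mathcal E(g)=\langle g,Lg\rangle=\langle g,(I-P)g\rangle=\tfrac12\sum_{s,s'}\phi(s)P(s'|s)\big(g(s)-g(s')\big)^2 .
$$

For $t>0$, the heat kernel $H=e^{-tL}$ is a stochastic matrix with positive entries. It is $\Phi$-self-adjoint with spectrum in $[0,1]$. Since $(1-e^{-x})^2\le x$ for $x\ge0$,

$$
\|g-Hg\|_\Phi\le\sqrt{t\,\mathcal E(g)}. \tag{1}
$$

**Zero-Shot Agents.** An agent of dimension $k$ consists of a linear encoder $Z:\mathbb R^{\mathcal S}\to\mathbb R^k$ and an arbitrary map $z\mapsto\pi^{(z)}$ from codes to policies. Both may depend on the dynamics. Successor features (Barreto et al., 2017) and forward-backward representations (Touati & Ollivier, 2021) have this form. We define

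$$
\mathcal R_k(\kappa)=\inf_{\text{agents}}\ \sup_{|r|\le1}\Big[\max_{K(\pi)\le\kappa}\rho_r(\pi)-\rho_r\big(\pi^{(Zr)}\big)\Big].
$$

For $\kappa=\kappa_{\max}$, this is the regret against the unconstrained optimal policy.

## 3. Approximation Error

Fix $1\le k<|\mathcal S|$. We adopt the model of learned features of Giorgi et al. (2026). Exact eigenvectors satisfy it with $\epsilon=0$.

**Assumption 3.1** ($\epsilon$-optimal GDO). The features $\widehat u_1,\dots,\widehat u_k$ are $\Phi$-orthonormal and satisfy $\sum_{i\le k}\mathcal E(\widehat u_i)\le\sum_{i\le k}\lambda_i+\epsilon$.

Let $\widehat\Psi$ be the matrix with these columns, let $\widehat u(s)\in\mathbb R^k$ be its row at $s$, and let $\widehat\Pi=\widehat\Psi\widehat\Psi^\top\Phi$. For an accuracy parameter $\delta\in(0,1/2]$, set

$$
t=\frac{4\log(k/\delta)}{\lambda_{k+1}},\qquad H=e^{-tL},\qquad m(s)=\|\widehat u(s)\|_2,\qquad w=\sum_{j\ge0}(1-\delta)^jH^jm .
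$$

The weight $w$ is the discounted value, under the kernel $H$, of the intrinsic reward $m$. The **normalized Laplacian representation** is

$$
\psi(s)=\widehat u(s)/w(s).
$$

These features are orthonormal for the weights $\phi w^2$. We encode a task by its least-squares coefficients under those weights, and decode it by shrinking and clipping:

$$
z=\sum_s\phi(s)w(s)^2\psi(s)r(s),\qquad \widehat r_z(s)=\mathrm{clip}_{[-1,1]}\big(\psi(s)^\top Dz\big),\qquad D=(1-\delta)\widehat\Psi^\top\Phi H\widehat\Psi .
$$

Neither $\psi$ nor $D$ depends on the task. With exact eigenvectors, $D=(1-\delta)\,\mathrm{diag}(e^{-t\lambda_i})$.

### 3.1. Main Theorem

**Theorem 3.2.** *Under Assumption 3.1, for every task $r$ with code $z$ and every policy $\pi$,*

$$
\big|\rho_r(\pi)-\rho_{\widehat r_z}(\pi)\big|\;\le\;12\sqrt{\frac{K(\pi)\log(k/\delta)}{\lambda_{k+1}}}+7\delta+\frac5\delta\sqrt{\frac{k\epsilon}{\lambda_{k+1}}}.
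$$

The decoded reward may be far from $r$ at most states. The theorem says that no policy with a small control rate can tell the two apart. When $\lambda_2\ll K(\pi)\ll\lambda_{k+1}$, such policies can have occupancy measures almost disjoint from $\phi$.

Write $B(\kappa)$ for the right-hand side with $K(\pi)$ replaced by $\kappa$.

**Corollary 3.3.** *Under Assumption 3.1:*

1. *(Control.) Let $\pi^{(z)}$ maximize $\rho_{\widehat r_z}$ subject to $K\le\kappa$. Its regret is at most $2B(\kappa)$ on every task. In particular, an optimal policy for $\widehat r_z$ is $2B(\kappa_{\max})$-optimal for $r$.*
2. *(One basis for all policies.) Every policy satisfies $\mathrm{dist}_1\big(\mu_\pi/\phi,\ \mathrm{span}(w\widehat u_1,\dots,w\widehat u_k)\big)\le B(K(\pi))$.*
3. *(Discounting.) Let $\mu_\pi$ instead be the normalized $\gamma$-discounted occupancy measure from an initial law $\nu_0$, and define $\rho_r$ and $K$ by the same formulas. Then Theorem 3.2 and parts 1–2 hold after adding $\frac{1-\gamma}{2\gamma}\mathrm{KL}(\nu_0\|\phi)$ to the argument of $B$.*

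Parts 2 and 3 give an approximate low-rank factorization of successor measures in which one factor is independent of the policy. Forward-backward methods presuppose such a factorization.

The proof compares both $r$ and $\widehat r_z$ with the intermediate reward

$$
r^\circ=(1-\delta)\,H(wr)/w .
$$

The next two subsections treat these comparisons. All proofs are in the appendix.

### 3.2. Smoothing Error

The first ingredient is a form of the classical comparison between the Donsker–Varadhan rate function and the Dirichlet form. It does not require reversibility.

**Lemma 3.4.** *Every policy satisfies $\mathcal E(g_\pi)\le K(\pi)$. In the discounted setting, $\mathcal E(g_\pi)\le K(\pi)+\frac{1-\gamma}{2\gamma}\mathrm{KL}(\nu_0\|\phi)$.*

The second ingredient transfers smoothness from an amplitude to its square.

**Lemma 3.5** (Weighted Smoothing Lemma). *Let $H=e^{-tL}$ for any $t>0$, and let $0\le\delta<1$. Suppose that $w>0$ satisfies $(1-\delta)Hw\le w$. Then, for every task $r$, we have $|r^\circ|\le1$, and for every $g$ with $\|g\|_\Phi=1$,*

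$$
|\langle g^2,r-r^\circ\rangle|\le4\delta+4\|g-Hg\|_\Phi .
$$

The hypothesis on $w$ is one-sided and does not restrict its range. This lets us choose a weight that dominates every unit vector in the span of the features.

### 3.3. Truncation and Estimation Error

Let $\zeta=\|(I-\widehat\Pi)H\|_\Phi$ measure the part of the heat kernel that the features miss.

**Lemma 3.6.** *Under Assumption 3.1, $\zeta\le(\delta/k)^2+\sqrt{2\epsilon/\lambda_{k+1}}$. Moreover, every $g$ with $\|g\|_\Phi=1$ satisfies*

$$
\|g-\widehat\Pi g\|_\Phi\le2\sqrt{(\mathcal E(g)+\epsilon)/\lambda_{k+1}} .
$$

**Lemma 3.7.** *For every task $r$ and every $g\ge0$ with $\|g\|_\Phi=1$,*

$$
\langle g^2,|\widehat r_z-r^\circ|\rangle\le2\|g-Hg\|_\Phi+3\zeta\sqrt k/\delta .
$$

A direct change of measure would multiply $\zeta$ by $\|\mu_\pi/\phi\|_\Phi$, which can be exponential in $|\mathcal S|$. The normalization replaces this factor by $\|w\|_\Phi\le\sqrt k/\delta$, and the heat kernel absorbs it at a logarithmic cost.

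## 4. Optimality of the Representation

A lower bound must assume that actions matter, since an uncontrolled chain needs no representation. We use the standard setting of movement on a graph.

Let $P$ be any irreducible reversible kernel with $P(s|s)\ge1/2$, that is, a lazy random walk on a weighted undirected graph. In the **navigation MDP** of $P$, an action at $s$ moves deterministically to a chosen $s'$ with $P(s'|s)>0$. The behavior policy draws this choice from $P$.

In navigation MDPs, Lemma 3.4 has a converse. Given $g$, the *Metropolis policy* draws $s'\sim P(\cdot|s)$, moves there with probability $\min\{1,g(s')^2/g(s)^2\}$, and otherwise stays. It always moves if $g(s)=0$.

**Lemma 4.1.** *If $\|g\|_\Phi=1$, the Metropolis policy has stationary distribution $\phi g^2$ and control rate at most $8\mathcal E(g)$.*

Define the delocalization of the first $n$ eigenvectors by

$$
\theta_n=n^{-1/2}\,\mathbb E_{s\sim\phi}\|(u_1(s),\dots,u_n(s))\|_2\in(0,1].
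$$

**Theorem 4.2.** *In every navigation MDP, the following hold for $n\le|\mathcal S|$.*

1. *If $n\ge64(k+1)$, then $\mathcal R_k(\kappa)\ge\frac1{11}\min\{1,\kappa/(72\lambda_n)\}$.*
2. *If $\theta_n^2n\ge64(k+1)$, then $\mathcal R_k(\kappa)\ge\frac{\theta_n}{11}\min\{1,\sqrt{\kappa/(8\lambda_n)}\}$.*

The theorem applies to every encoder, including one tailored to the graph. The agent's own policies need not respect the budget.

The two theorems tell us how to choose the dimension. Let $\mathcal N(x)$ count the eigenvalues that are at most $x$. Regret below $1/11$ requires

$$
k+1>\mathcal N(\kappa/72)/64 .
$$

Normalized eigenvectors achieve regret at most $38\delta$ as soon as

$$
k\ge\mathcal N\big(\kappa\,\delta^{-2}\log(k/\delta)\big).
$$

The same representation is near-optimal for the regularized objective $J_r=\rho_r-\tau K$, where the rate is faster.

**Corollary 4.3.** *Consider a navigation MDP with $\tau\ge1$ and $\epsilon=0$. On every task, the maximizer of $J_{\widehat r_z}$ has $J_r$-regret at most*

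$$
14\delta+\frac{240\log(k/\delta)}{\tau\lambda_{k+1}} .
$$

*If $\theta_n^2n\ge64(k+1)$, every agent of dimension $k$ has $J_r$-regret at least $\frac{\theta_n}{22}\min\{1,\frac{\theta_n}{176\tau\lambda_n}\}$ on some task.*

## 5. Remarks on Normalization and Sampling

The usual Laplacian encoder is $z_i=\langle u_i,r\rangle$, with no weight. It satisfies a version of Theorem 3.2 that depends on $\phi_{\min}=\min_s\phi(s)$, and this dependence cannot be removed.

**Proposition 5.1.**

1. *Let $t_0=\log\big(1/(\delta\sqrt{\phi_{\min}})\big)/\lambda_{k+1}$ and $\widetilde r=\sum_{i\le k}e^{-t_0\lambda_i}\langle u_i,r\rangle u_i$. Then $|\rho_r(\pi)-\rho_{\widetilde r}(\pi)|\le\delta+4\sqrt{t_0K(\pi)}$ for all tasks and policies.*
2. *For every $\eta\in(0,1/2]$, there is a navigation MDP with $\lambda_4\ge1/35$ in which every agent with code $(\langle u_i,r\rangle)_{i\le3}$ has worst-case regret at least $1$ at budget $\kappa=2\eta$.*

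In the MDPs of part 2, the same three eigenvectors achieve regret $O(\sqrt{\eta\log(1/\eta)})$ once they are normalized.

Next, suppose that the task is available only through noisy queries. Draw $s_1,\dots,s_T$ independently from the distribution $\nu=\phi m^2/k$, and observe independent rewards $y_j\in[-1,1]$ with conditional means $r(s_j)$. Form the $k\times k$ matrix

$$
\widehat M=\frac kT\sum_{j=1}^Ty_j\,\frac{\widehat u(s_j)\widehat u(s_j)^\top}{m(s_j)^2}.
$$

Let $x_\pi\in\mathbb R^k$ be the unit vector in the direction of $\widehat\Psi^\top\Phi g_\pi$, chosen arbitrarily if that vector vanishes. It does not depend on the task.

**Theorem 5.2.** *Under Assumption 3.1, let $T\ge4k\delta^{-2}\log(2k/p)$. With probability at least $1-p$, simultaneously for all policies,*

$$
|\rho_r(\pi)-x_\pi^\top\widehat Mx_\pi|\le\delta+4\sqrt{(K(\pi)+\epsilon)/\lambda_{k+1}} .
$$

*In a navigation MDP, let $\widehat x$ be a unit eigenvector for the largest eigenvalue of $\widehat M$, and let $\widehat\pi$ be the Metropolis policy of $\widehat\Psi\widehat x$. On the same event, for all $\pi$,*

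$$
\rho_r(\widehat\pi)\ge\rho_r(\pi)-2\delta-4\sqrt{(K(\pi)+\epsilon)/\lambda_{k+1}} .
$$

Given the features, a new navigation task thus costs $\widetilde O(k/\delta^2)$ reward queries and one $k\times k$ eigenvalue problem.

The distribution $\nu$ also yields an exploration policy in any MDP. It is the solution of a concave maximization over state-action measures.

**Proposition 5.3.** *Let $\pi_e$ maximize $\mathbb E_{s\sim\nu}\log\mu_\pi(s)$ subject to $K(\pi)\le\kappa$. Then every $\pi$ with $K(\pi)\le\kappa$ satisfies*

$$
\mu_\pi\Big(\Big\{s:\mu_\pi(s)>\frac{4k}{\delta}\mu_{\pi_e}(s)\Big\}\Big)\le\delta+\frac{16(\kappa+\epsilon)}{\lambda_{k+1}} .
$$

## 6. Related Works

Laplacian bases were developed for RL by Mahadevan & Maggioni (2007), and Wu et al. (2019) and Gomez et al. (2024) made them learnable with neural networks. Petrik (2007) analyzed their approximation error for a fixed policy. Giorgi et al. (2026) extended this analysis to non-symmetric chains and learned features, with a bound that depends on $\lambda_2$ and on an eigengap. Our Lemma 3.6 uses a trace identity from their appendix.

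Two works on control are closest to ours. Chandrasekar & Machado (2026) bound the change in optimal value caused by projecting the reward onto Laplacian eigenvectors. Their bound is proportional to the graph total variation of the reward, so it requires smooth tasks. Ollivier (2025) identifies the best features on average over three random reward models, to first order in the inverse temperature of a KL penalty. Our results are worst-case and non-asymptotic, and allow occupancy measures far from $\phi$. They do not identify the exactly optimal features in Ollivier's limit.

Zheng et al. (2026) show that exact forward-backward representations need dimension $|\mathcal S||\mathcal A|$. Dubail et al. (2025) obtain low-rank approximations of the time-shifted successor measure of one policy, with bounds involving coherence and the smallest stationary probability. Corollary 3.3 provides a single basis for all policies.

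Several of our tools are classical. Lemma 3.4 goes back to Donsker & Varadhan (1975), and the solution of regularized navigation is due to Todorov (2006). The series defining $w$ is the iteration of Rubio de Francia (1984). Dividing a spectral embedding by its norm is standard in clustering (Ng et al., 2001) and in higher-order Cheeger inequalities (Lee et al., 2014); our weight is a smoothed majorant of that norm. Lu et al. (2019) approximate products of eigenfunctions on manifolds in $L^2$, whereas we need $\ell_1$ approximation on arbitrary graphs.

The lower bound uses the duality between optimal recovery and widths (Pinkus, 1985). Sampling from $\nu$ follows optimal weighted least squares (Cohen & Migliorati, 2017). Proposition 5.3 is an approximate form of coverability (Xie et al., 2023), proved by an optimal-design argument.

## 7. Gridworld Examples

**Environment.** Consider the $N\times N$ grid in which each of the four moves is attempted with probability $1/8$. The agent stays in place otherwise, or when the move is blocked. The eigenvectors are products of cosines, bounded by $2$, and $\lambda_n\asymp n/N^2$ for $n\ge2$. The norm $\|(u_1,\dots,u_n)(s)\|_2$ has mean square $n$ and is at most $2\sqrt n$, so $\theta_n\ge1/2$.

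**Navigation.** For $256(k+1)\le N^2$, Theorems 3.2 and 4.2 give

$$
\mathcal R_k(\kappa)=\widetilde\Theta\big(\min\{1,N\sqrt{\kappa/k}\}\big).
$$

Applying Lemma 4.1 to a sine bump shows that remaining inside an $\ell\times\ell$ square requires control rate only $O(\ell^{-2})$. Hence $\widetilde O(N^2/(\ell\delta)^2)$ features give regret $\delta$ against the unconstrained optimum on every task that attains its maximum throughout some such square. The reward may be arbitrary elsewhere.

**Weak Control.** Now let an action select a subset of the four directions and multiply their probabilities by $1-\alpha$, where $0<\alpha\le1$. The removed probability is added to staying in place. The behavior policy selects the empty set.

**Proposition 7.1.** *In this MDP, $\kappa_{\max}\le\alpha^2$. For $k\le N^2/81$, we have $\mathcal R_k(\kappa_{\max})\ge c\min\{1,\alpha N/\sqrt k\}$.*

Corollary 3.3 matches this bound up to a logarithmic factor, with no budget or regularization. In the diffusive scaling $\alpha=\Theta(1/N)$, the minimax regret is $\widetilde\Theta(k^{-1/2})$ however fine the grid is.

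## 8. Conclusion

We showed that normalized Laplacian features support off-policy evaluation and control for all bounded rewards, with an error governed by the ratio of the control rate to $\lambda_{k+1}$. For navigation on any graph, the same spectrum limits every linear task representation.

The upper bound is informative only when the control rate is small compared with $\lambda_{k+1}$, and Theorem 4.2 shows that a restriction of this kind is unavoidable. We do not know whether the logarithm in Theorem 3.2 is necessary. Our guarantees also leave out the reward-free cost of computing the features, the weight and the policies $\pi^{(z)}$.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

## References

- Barreto, A., Dabney, W., Munos, R., Hunt, J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
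- Chandrasekar, S. and Machado, M. C. The Laplacian keyboard: Beyond the linear span. arXiv:2602.07730, 2026.
- Cohen, A. and Migliorati, G. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 2017.
- Donsker, M. D. and Varadhan, S. R. S. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.
- Dubail, B., Stojanovic, S., and Proutiere, A. Shift before you learn: Enabling low-rank representations in reinforcement learning. arXiv:2509.05193, 2025.
- Giorgi, T., Olivieri, P., Jiang, K., Toni, L., and Papini, M. Impact of connectivity on Laplacian representations in reinforcement learning. arXiv:2603.08558, 2026.
- Gomez, D., Bowling, M., and Machado, M. C. Proper Laplacian representation learning. *ICLR*, 2024.
- Lee, J. R., Oveis Gharan, S., and Trevisan, L. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.
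- Lu, J., Sogge, C. D., and Steinerberger, S. Approximating pointwise products of Laplacian eigenfunctions. *J. Funct. Anal.*, 2019.
- Mahadevan, S. and Maggioni, M. Proto-value functions: A Laplacian framework for learning representation and control in Markov decision processes. *JMLR*, 2007.
- Ng, A., Jordan, M., and Weiss, Y. On spectral clustering: Analysis and an algorithm. *NeurIPS*, 2001.
- Ollivier, Y. Which features are best for successor features? arXiv:2502.10790, 2025.
- Petrik, M. An analysis of Laplacian methods for value function approximation in MDPs. *IJCAI*, 2007.
- Pinkus, A. *n-Widths in Approximation Theory*. Springer, 1985.
- Rubio de Francia, J. L. Factorization theory and $A_p$ weights. *Amer. J. Math.*, 1984.
- Todorov, E. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.
- Touati, A. and Ollivier, Y. Learning one representation to optimize all rewards. *NeurIPS*, 2021.
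- Touati, A., Rapin, J., and Ollivier, Y. Does zero-shot reinforcement learning exist? *ICLR*, 2023.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Wu, Y., Tucker, G., and Nachum, O. The Laplacian in RL: Learning representations with efficient approximations. *ICLR*, 2019.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Zheng, C., Jayanth, R. K., and Eysenbach, B. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## A. Proofs of Section 3

We repeatedly use the Cauchy–Schwarz bound $\|g^2-y^2\|_1\le\|g-y\|_\Phi\|g+y\|_\Phi$. We also use the duality formula, valid for any subspace $W$,

$$
\mathrm{dist}_1(f,W)=\max\{\langle f,r\rangle:\ |r|\le1,\ r\perp W\}. \tag{2}
$$

**Proof of Lemma 3.4.** We may assume $K(\pi)<\infty$. Write $g=g_\pi$, $\mu=\mu_\pi$ and $Q(s,s')=\mu(s)P^\pi(s'|s)$. On the support of $Q$, the numbers $g(s)$, $g(s')$ and $P(s'|s)$ are positive. Restricting the sum to this support and applying Jensen's inequality gives

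$$
\langle g,Pg\rangle\ge\mathbb E_Q\Big[\frac{P(s'|s)}{P^\pi(s'|s)}\,\frac{g(s')}{g(s)}\Big]\ge e^{-K(\pi)+\Delta},\qquad\Delta:=\mathbb E_Q\log\frac{g(s')}{g(s)} .
$$

Therefore $\mathcal E(g)=1-\langle g,Pg\rangle\le K(\pi)-\Delta$. In the stationary case, both marginals of $Q$ equal $\mu$, so $\Delta=0$.

In the discounted case, the second marginal $\mu'$ satisfies $\mu=(1-\gamma)\nu_0+\gamma\mu'$. Hence $\mu'-\mu=\frac{1-\gamma}\gamma(\mu-\nu_0)$, and

$$
\Delta=\frac{1-\gamma}{2\gamma}\big[\mathrm{KL}(\mu\|\phi)+\mathrm{KL}(\nu_0\|\mu)-\mathrm{KL}(\nu_0\|\phi)\big]\ge-\frac{1-\gamma}{2\gamma}\mathrm{KL}(\nu_0\|\phi).\qquad\square
$$

**Proof of Lemma 3.5.** Positivity of $H$ gives $|r^\circ|\le(1-\delta)Hw/w\le1$. Define

$$
f=(1-\delta)\,w\,H(g^2/w),\qquad y=(1-\delta)Hg .
$$

Since $H$ is self-adjoint,

$$
\langle g^2,r^\circ\rangle=\langle f,r\rangle,\qquad\langle f,\mathbf 1\rangle=\langle g^2,(1-\delta)Hw/w\rangle\le1 .
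$$

Cauchy–Schwarz in each row of $H$ gives $(Hg)^2\le Hw\cdot H(g^2/w)$. Together with $(1-\delta)Hw\le w$, this yields $y^2\le f$ pointwise. Using $|x|=x+2(-x)_+$,

$$
\|f-g^2\|_1=\langle f-g^2,\mathbf 1\rangle+2\|(g^2-f)_+\|_1\le2\|g^2-y^2\|_1\le4\|g-y\|_\Phi .
$$

Finally, $g-y=\delta g+(1-\delta)(g-Hg)$ and $|\langle g^2-f,r\rangle|\le\|f-g^2\|_1$. $\square$

**Proof of Lemma 3.6.** Write $\lambda=\lambda_{k+1}$ and $a_j=\|\widehat\Pi u_j\|_\Phi^2\in[0,1]$. Then $\sum_ja_j=k$, and Assumption 3.1 reads

$$
\epsilon\ge\sum_j\lambda_ja_j-\sum_{j\le k}\lambda_j=\sum_{j\le k}(\lambda-\lambda_j)(1-a_j)+\sum_{j>k}(\lambda_j-\lambda)a_j .
$$

All terms on the right are nonnegative. Let $\Pi'$ project onto the eigenvectors with $\lambda_j\le\lambda/2$, all of which have $j\le k$. Bounding the operator norm by the Hilbert–Schmidt norm,

$$
\|(I-\widehat\Pi)\Pi'\|_\Phi^2\le\sum_{\lambda_j\le\lambda/2}(1-a_j)\le2\epsilon/\lambda .
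$$

Thus every $f$ satisfies

$$
\|(I-\widehat\Pi)f\|_\Phi\le\sqrt{2\epsilon/\lambda}\,\|f\|_\Phi+\|(I-\Pi')f\|_\Phi .
$$

The first claim follows from $\|(I-\Pi')H\|_\Phi\le e^{-t\lambda/2}=(\delta/k)^2$. The second follows from $\|(I-\Pi')g\|_\Phi^2\le2\mathcal E(g)/\lambda$. $\square$

**Proof of Lemma 3.7.** Since $\|m\|_\Phi=\sqrt k$ and $H$ is a contraction with positive entries, the definition of $w$ gives

$$
w>0,\qquad w\ge m,\qquad(1-\delta)Hw=w-m\le w,\qquad\|w\|_\Phi\le\sqrt k/\delta . \tag{3}
$$

Before clipping, the decoded reward equals $(1-\delta)\widehat\Pi H\widehat\Pi(wr)/w$. Set

$$
e=(1-\delta)(H-\widehat\Pi H\widehat\Pi)(wr).
$$

The identity $H-\widehat\Pi H\widehat\Pi=(I-\widehat\Pi)H+\widehat\Pi H(I-\widehat\Pi)$ and self-adjointness give $\|e\|_\Phi\le2\zeta\sqrt k/\delta$. Clipping cannot increase the distance to $r^\circ\in[-1,1]$, so

$$
|\widehat r_z-r^\circ|\le\min\{2,\ |e|/w\}.
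$$

Cauchy–Schwarz in $\mathbb R^k$ gives $|\widehat\Pi g|\le m\le w$. Hence $g^2\le gw+g|g-\widehat\Pi g|$. Applying the bound $|e|/w$ on the first term and the bound $2$ on the second,

$$
\langle g^2,|\widehat r_z-r^\circ|\rangle\le\|e\|_\Phi+2\|g-\widehat\Pi g\|_\Phi .
$$

To conclude, note that $\|g-\widehat\Pi g\|_\Phi\le\|g-Hg\|_\Phi+\zeta$ and $2\le\sqrt k/\delta$. $\square$

**Proof of Theorem 3.2.** By (3), Lemma 3.5 applies to $w$. Adding its bound to that of Lemma 3.7 and inserting Lemma 3.6, we obtain for every unit $g\ge0$

$$
|\langle g^2,r-\widehat r_z\rangle|\le6\|g-Hg\|_\Phi+7\delta+\frac5\delta\sqrt{\frac{k\epsilon}{\lambda_{k+1}}}. \tag{4}
$$

For $g=g_\pi$, inequality (1) and Lemma 3.4 give $\|g-Hg\|_\Phi\le\sqrt{tK(\pi)}$. Substituting the value of $t$ proves the theorem. $\square$

**Proof of Corollary 3.3.** For part 1, the objectives $\rho_r$ and $\rho_{\widehat r_z}$ differ by at most $B(\kappa)$ on the feasible set.

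For part 2, a task orthogonal to all $w\widehat u_i$ has $z=0$ and $\widehat r_z=0$. Theorem 3.2 and (2) then give the claim.

For part 3, use the discounted form of Lemma 3.4 in (4). $\square$

## B. Proofs of Section 4

**Proof of Lemma 4.1.** For $s\ne s'$, the flow from $s$ to $s'$ under $\phi g^2$ is $\phi(s)P(s'|s)\min\{g(s)^2,g(s')^2\}$. It is symmetric, so $\phi g^2$ is stationary.

Fix $s$, let $a_{s'}$ be the acceptance probabilities, and set $X_s=\sum_{s'\ne s}P(s'|s)(1-a_{s'})^2$. Bounding KL by the $\chi^2$ divergence, then using Cauchy–Schwarz and $P(s|s)\ge1/2$,

$$
\mathrm{KL}\big(P^\pi(\cdot|s)\|P(\cdot|s)\big)\le X_s+\frac{\big(\sum_{s'\ne s}P(s'|s)(1-a_{s'})\big)^2}{P(s|s)}\le2X_s . \tag{5}
$$

Moreover, $g(s)^2(1-a_{s'})^2\le4(|g(s)|-|g(s')|)_+^2$. Summing and using reversibility gives $K(\pi)\le8\mathcal E(|g|)\le8\mathcal E(g)$. $\square$

In what follows, $m_n(s)=\|(u_1(s),\dots,u_n(s))\|_2$.

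**Lemma B.1.** *Let $g_0\ge0$ with $\|g_0\|_\Phi=1$, and set $\Theta=\langle g_0,m_n\rangle$. Let $V$ be a subspace of dimension at most $d$, where $d\ge1$ and $\Theta^2\ge64d$. Then some $h\in\mathrm{span}(u_1,\dots,u_n)$ with $\|h\|_\Phi\le1$ satisfies*

$$
\mathrm{dist}_1(g_0h,V)\ge\frac{\Theta}{11\sqrt n}.
$$

*Proof.* Let $\xi=\sum_{i\le n}\xi_iu_i$ with independent standard Gaussian coefficients. Then $A:=\mathbb E\|g_0\xi\|_1=\sqrt{2/\pi}\,\Theta$.

Fix $v\in V$. By Cauchy–Schwarz, $\|g_0\xi-v\|_1$ is a $1$-Lipschitz function of the coefficients. By the symmetry $\xi\mapsto-\xi$ and the triangle inequality, its mean is at least $A$. Gaussian concentration gives

$$
\Pr\big(\|g_0\xi-v\|_1\le A/2\big)\le e^{-A^2/8}\le e^{-5d}.
$$

The ball of radius $9A/4$ in $(V,\|\cdot\|_1)$ has an $A/4$-net with at most $19^d$ points. The probability that $g_0\xi$ is within $A/2$ of a net point is thus at most $(19e^{-5})^d<1/4$. By Markov's inequality, $\|g_0\xi\|_1>2A$ has probability at most $1/2$, and $\|\xi\|_\Phi>2\sqrt n$ has probability at most $1/4$.

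Choose $\xi$ outside these three events. Any $v\in V$ within $A/4$ of $g_0\xi$ would lie in the ball, and would place a net point within $A/2$ of $g_0\xi$. Hence $\mathrm{dist}_1(g_0\xi,V)\ge A/4$. Take $h=\xi/(2\sqrt n)$ and note that $\sqrt{2/\pi}/8>1/11$. $\square$

**Proof of Theorem 4.2.** Fix an agent, and let $W=(\ker Z)^\perp$, so that $\dim W\le k$. We choose $g_0$ as follows.

- For part 1, take $g_0=m_n/\sqrt n$. Then $\Theta=\sqrt n$. The reverse triangle inequality in $\mathbb R^n$ gives $\mathcal E(g_0)\le\frac1n\sum_{i\le n}\mathcal E(u_i)\le\lambda_n$.
- For part 2, take $g_0=\mathbf 1$. Then $\Theta=\theta_n\sqrt n$ and $\mathcal E(g_0)=0$.

In both cases Lemma B.1 applies with $V=W+\mathbb Rg_0^2$ and $d=k+1$. Let $h$ be the function it provides, and set $h'=h-\langle h,g_0\rangle g_0$. Then $h'\perp g_0$, $\|h'\|_\Phi\le1$ and $\mathrm{dist}_1(g_0h',W)\ge\Theta/(11\sqrt n)$. By (2), there is a task $r$ with

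$$
Zr=0,\qquad\langle g_0h',r\rangle\ge\frac{\Theta}{11\sqrt n}.
$$

For $b\in[0,1]$, let $\pi_\pm$ be the Metropolis policies of the unit vectors

$$
g_\pm=\frac{g_0\pm bh'}{\sqrt{1+b^2\|h'\|_\Phi^2}} .
$$

Since $g_+^2-g_-^2=4bg_0h'/(1+b^2\|h'\|_\Phi^2)$,

$$
\rho_r(\pi_+)-\rho_r(\pi_-)\ge\frac{2b\,\Theta}{11\sqrt n}. \tag{6}
$$

The tasks $r$ and $-r$ have the same code, so the agent's returns on them sum to zero. Consequently, if two policies within the budget have $r$-returns that differ by $x$, the agent has regret at least $x/2$ on one of these two tasks.

For part 1, take $b=1$. Since $\sqrt{\mathcal E}$ is a seminorm, $\mathcal E(g_\pm)\le9\lambda_n$, and Lemma 4.1 gives $K(\pi_\pm)\le72\lambda_n$. Mix the state-action measure of each $\pi_\pm$ with that of the behavior policy, giving $\pi_\pm$ the weight $\min\{1,\kappa/(72\lambda_n)\}$. By convexity, both mixtures are within the budget. The difference in (6) is multiplied by this weight, which proves the claim.

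For part 2, we have $\mathcal E(g_\pm)\le b^2\lambda_n$, so $K(\pi_\pm)\le8b^2\lambda_n$. Take $b=\min\{1,\sqrt{\kappa/(8\lambda_n)}\}$. $\square$

**Proof of Corollary 4.3.** Fix a task $r$. Let $y>0$ be the Perron eigenvector of $\mathrm{diag}(e^{r/\tau})P$, with eigenvalue $e^{\beta/\tau}$. The row sums show that $|\beta|\le1$. Define $\pi_r(s'|s)=P(s'|s)y(s')/(Py)(s)$. Using $Py=e^{(\beta-r)/\tau}y$ and stationarity, every policy satisfies

$$
J_r(\pi)=\beta-\tau\,\mathbb E_{\mu_\pi}\mathrm{KL}\big(P^\pi(\cdot|s)\|\pi_r(\cdot|s)\big).
$$

As $\pi_r$ is irreducible, it is the unique maximizer. By reversibility, its stationary distribution is proportional to $\phi\,y\,Py$. Scale $y$ so that the amplitude of $\pi_r$ is $g=\sqrt{y\,Py}$.

Set $x=(\beta-r)/(2\tau)$, so that $|x|\le1/\tau\le1$. Then $y=ge^{-x}$ and $Py=ge^x$. Since $L=I-P$, we get $|y-g|\le2g/\tau$ and $|Ly|\le3g/\tau$. Using $t\ge1$,

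$$
\|g-Hg\|_\Phi\le\|g-y\|_\Phi+t\|Ly\|_\Phi\le5t/\tau .
$$

This holds for the optimizer of any task, in particular for those of $r$ and $\widehat r_z$. By (4), the objectives $J_r$ and $J_{\widehat r_z}$ differ by at most $7\delta+30t/\tau$ at both optimizers. The upper bound follows.

For the lower bound, use $r$ and $\pi_\pm$ from part 2 of Theorem 4.2. The agent's values of $J_r$ and $J_{-r}$ have a nonpositive sum. Its two regrets therefore sum to at least

$$
J_r(\pi_+)+J_{-r}(\pi_-)\ge\tfrac2{11}b\theta_n-16\tau b^2\lambda_n .
$$

For $b=\min\{1,\theta_n/(176\tau\lambda_n)\}$, this is at least $b\theta_n/11$. $\square$

## C. Proofs of Sections 5 and 7

**Proof of Proposition 5.1.** For part 1, let $H_0=e^{-t_0L}$. Lemma 3.5 with $w=\mathbf 1$ and $\delta=0$, together with (1) and Lemma 3.4, gives

$$
|\rho_r(\pi)-\rho_{H_0r}(\pi)|\le4\sqrt{t_0K(\pi)}.
$$

In addition, $\max_s|H_0r-\widetilde r|(s)\le\phi_{\min}^{-1/2}e^{-t_0\lambda_{k+1}}=\delta$.

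For part 2, let $n=\lceil1/\eta\rceil+1$ and $\mathcal S=\{-n,\dots,n\}$. The chain moves as follows, and otherwise stays in place.

- From $0$, it moves to each neighbor with probability $1/6$.
- From $0<|i|<n$, it moves toward $0$ with probability $1/3$ and away from $0$ with probability $1/6$.
- From $\pm n$, it moves toward $0$ with probability $\eta$.

Detailed balance gives $\phi(i)=\phi(0)2^{-|i|}$ for $|i|<n$, and $\phi(\pm n)=\phi(0)2^{-n}/(3\eta)$.

*The fourth eigenvalue.* Suppose that $f$ vanishes at $0$ and $\pm n$, and put $x_i=\sqrt{\phi(i)}f(i)$. Then

$$
\mathcal E(f)=\tfrac12\sum_ix_i^2-\tfrac{\sqrt2}3\sum_ix_ix_{i+1}\ge\big(\tfrac12-\tfrac{\sqrt2}3\big)\|f\|_\Phi^2\ge\tfrac1{35}\|f\|_\Phi^2 .
$$

These functions form a subspace of codimension $3$, so $\lambda_4\ge1/35$ by Courant–Fischer.

*A task with code zero.* By the oscillation theorem for Jacobi matrices, the eigenvalues are simple, and $u_j$ has exactly $j-1$ sign changes and is nonzero at the endpoints. By reflection symmetry, $u_1$ and $u_3$ are even and $u_2$ is odd. We may take $u_2\ge0$ on $\{0,\dots,n\}$.

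Then $Pu_2\le u_2$ on $\{1,\dots,n-1\}$, where the function $2^i-1$ is harmonic. The maximum principle gives, for $0<i<n$,

$$
u_2(i)\ge\frac{2^i-1}{2^n-1}\,u_2(n)\ge2^{i-1-n}u_2(n).
$$

Consequently,

$$
\sum_{0<i<n}\phi(i)u_2(i)\ge\tfrac32\eta(n-1)\,\phi(n)u_2(n)\ge\phi(n)u_2(n).
$$

There is therefore an $a\in(0,1]$ such that the odd task with $r(n)=1$ and $r(i)=-a$ for $0<i<n$ is orthogonal to $u_2$. Being odd, it is also orthogonal to $u_1$ and $u_3$.

The policies that stay at $n$ and at $-n$ have control rate $-\log(1-\eta)\le2\eta$, and their $r$-returns are $1$ and $-1$. The agent's regrets on $r$ and $-r$ thus sum to at least $2$. $\square$

**Proof of Theorem 5.2.** Let $M=\sum_s\phi(s)r(s)\widehat u(s)\widehat u(s)^\top$. Then $\|M\|_2\le1$ and $x^\top Mx=\langle(\widehat\Psi x)^2,r\rangle$. The matrix $\widehat M$ is an average of independent symmetric matrices $Y_j$ with

$$
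\mathbb EY_j=M,\qquad\|Y_j-M\|_2\le2k,\qquad\mathbb E(Y_j-M)^2\preceq\mathbb EY_j^2\preceq kI .
$$

The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $k\times k$ matrices with $\|X_j\|_2\le R$ and $\|\sum_j\mathbb EX_j^2\|_2\le v$ satisfy

$$
\Pr\Big(\Big\|\sum_jX_j\Big\|_2\ge x\Big)\le2k\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
$$

Hence $\|\widehat M-M\|_2\le\delta$, except with probability at most $2k\,e^{-T\delta^2/(4k)}\le p$.

Write $g=g_\pi$ and $\widetilde g=\widehat\Psi x_\pi$. These are unit vectors with $\langle g,\widetilde g\rangle=\|\widehat\Pi g\|_\Phi$. Therefore

$$
|\rho_r(\pi)-x_\pi^\top Mx_\pi|\le\|g-\widetilde g\|_\Phi\|g+\widetilde g\|_\Phi=2\|g-\widehat\Pi g\|_\Phi .
$$

Lemmas 3.6 and 3.4 give the first claim. For the second, Lemma 4.1 gives

$$
\rho_r(\widehat\pi)=\widehat x^\top M\widehat x\ge\widehat x^\top\widehat M\widehat x-\delta\ge x_\pi^\top\widehat Mx_\pi-\delta,
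$$

and we apply the first claim. $\square$

**Proof of Proposition 5.3.** The feasible state distributions form a compact convex set containing $\phi>0$. Thus $\mu_{\pi_e}$ exists and is positive on the support of $\nu$. First-order optimality gives

$$
\sum_{s:\,\nu(s)>0}\mu_\pi(s)\frac{\nu(s)}{\mu_{\pi_e}(s)}\le1 .
$$

By Markov's inequality, the set $\{\nu>\mu_{\pi_e}/\delta\}$ has $\mu_\pi$-measure at most $\delta$.

On the set $\{\mu_\pi>4k\nu\}=\{g_\pi>2m\}$, the bound $|\widehat\Pi g_\pi|\le m$ implies $g_\pi\le2(g_\pi-\widehat\Pi g_\pi)$. By Lemmas 3.6 and 3.4, this set has $\mu_\pi$-measure at most $16(\kappa+\epsilon)/\lambda_{k+1}$.

Outside these two sets, $\mu_\pi\le4k\mu_{\pi_e}/\delta$. $\square$

**Proof of Proposition 7.1.** Inequality (5) with $1-a_{s'}\le\alpha$ gives $\kappa_{\max}\le\alpha^2$. Randomizing over actions realizes any acceptance probabilities in $[1-\alpha,1]$. The Metropolis policy of $\sqrt f$ is therefore available for every density $f\ge1/2$ that changes by at most $\alpha/2$ along each edge.

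Choose $4k$ disjoint squares of side $\ell=\lfloor N/\lceil2\sqrt k\rceil\rfloor$. Then $\ell\ge3$ and $\ell\ge N/(6\sqrt k)$. On each square, place the pyramid that vanishes on its boundary and has slope $\sigma=\min\{\alpha/2,1/\ell\}$. Pair the pyramids with opposite signs. This produces mean-zero functions $h_1,\dots,h_{2k}$ with disjoint supports, $|h_j|\le1/2$ and $\|h_j\|_1\ge c\sigma\ell/k$.

The polytope

$$
\Big\{x\in[-1,1]^{2k}:\ Z\Big(\sum_jx_j\,\mathrm{sign}(h_j)\Big)=0\Big\}
$$

contains $0$ and is cut from the cube by at most $k$ equations. Each of its vertices thus has at least $k$ coordinates equal to $\pm1$. Fix a vertex $x$, and set

$$
r=\sum_jx_j\,\mathrm{sign}(h_j),\qquad f_\pm=1\pm\sum_jx_jh_j .
$$

Both $\phi f_+$ and $\phi f_-$ are occupancy measures of available policies, and

$$
\langle f_+-f_-,r\rangle=2\sum_jx_j^2\|h_j\|_1\ge c\min\{1,\alpha N/\sqrt k\}.
$$

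Since $Zr=0$, the agent's regret on $r$ or on $-r$ is at least half of this quantity. $\square$
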